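# How many patients is a Dirichlet prior worth under right censoring?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The imprecise Dirichlet process test for two right-censored samples measures the robustness of a significant result by the smallest prior strength that puts it in doubt. This index is read as a number of added patients, and it is approximated by using the prior that minimizes a posterior mean. We show that, at a fixed level $\gamma\le 1/4$, both steps have worst-case error of exact order $\sqrt\nu$, where $\nu$ is the smaller sample size. For any fixed $s_0>0$, there are data sets whose result is overturned by a prior of strength $s_0$ but withstands the addition of order $\sqrt\nu$ arbitrary patients. There are others whose result is overturned by one patient, although the approximation reports an index of order $\sqrt\nu$. Conversely, neither error exceeds a level-dependent multiple of $\sqrt\nu$, whatever the censoring pattern.

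**Keywords:** Imprecise Dirichlet process; Censored data; Prior sample size; Fragility index; Integrality gap.

## 1. Introduction

A clinician who is told that one group of patients survives significantly longer than another may ask how many more patients could undo the finding. Mangili, Benavoli, de Campos and Zaffalon [1] answer this question with the imprecise Dirichlet process (IDP), the set of all Dirichlet process priors of a given strength $s$. They increase $s$ until the priors disagree about the decision, and report the critical value $s_{\max}$. For the comparison by drug use in the Australian AIDS data, for example, they obtain $s_{\max}=3.125$, or about three patients per group.

This reading involves two steps. First, prior strength is identified with a number of fictitious patients, an interpretation familiar from the imprecise Dirichlet model [2]. Second, the least favourable prior is hard to compute, so it is replaced by the prior that minimizes the posterior mean of $P(X<X')$. Without censoring both steps are exact up to rounding, because the extreme priors are single atoms at the ends of the time axis [3]. With censoring, the extreme prior may divide its mass into fractions of patients. It is noted in [1] that the second step is then inexact, with a very small error in the cases examined. To our knowledge, no worst-case bound was known for either step.

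Related counts are used elsewhere. The fragility index [4] is the number of outcomes that must be changed to lose significance, and it has been adapted to patients lost to follow-up [5]. Continuous observation weights are used in [6] to approximate the effect of deleting data. Deletion and replication attacks on a posterior are formulated as an integer program in [7]. Our question concerns the worst-case distance between such a count and its fractional counterpart.

Our first contribution consists of lower bounds. Let $\nu$ be the smaller sample size. At any fixed level, a prior of strength $1/4$, or of any other fixed strength, can outweigh order $\sqrt\nu$ patients (Theorem 2). At any fixed level $\gamma\le1/4$, the approximation can report order $\sqrt\nu$ patients when one suffices (Theorem 3). In both statements, the effect of added patients is evaluated at zero prior strength.

Our second contribution is a matching upper bound, valid for every data set (Theorem 1). For the approximation, its dependence on the level is also of the right order as $\gamma\to0$, as we show with unbalanced samples (Theorem 4). Proofs are collected in Section 5.

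## 2. Robustness of decisions from right-censored data

We have two right-censored samples, of sizes $n$ and $n'$, from lifetime distributions $F_1,F_2$ with survival functions $S_1,S_2$. Put
$$\nu=\min(n,n'),\qquad \theta=P(X<X')=\int S_2\,dF_1 .$$
In the original data, ties are allowed only between observations of the same kind in the same sample. The times $0$ and $\infty$ stand for times before and after all observations, and $c^+$ for a time immediately after $c$.

The two distributions have independent Dirichlet process priors. Consider one sample and a finitely supported base measure $\alpha$, whose total mass is the prior strength. Define
$$d(u)=\alpha\{u\}+\#\{\text{deaths at }u\},$$
$$y(u)=\alpha(u,\infty]+\#\{\text{observations after }u\}+\#\{\text{censorings at }u\}.$$
The posterior has the standard representation [8, 9]
$$S(t)=\prod_{u\le t,\ d(u)>0}B_u,\qquad B_u\sim\mathrm{Beta}(y(u),d(u))\ \text{independent}. \tag{1}$$
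We use the conventions $\mathrm{Beta}(0,d)=0$ and $\mathrm{Beta}(y,0)=1$. In (1), a unit atom has the same effect as an observed death. The case $\alpha=0$ is the censored Bayesian bootstrap [10].

If the last observation is censored and $\alpha$ has no mass after it, (1) leaves some probability unassigned. We put it where it makes $\theta$ smallest: at $\infty$ in sample 1, and immediately after the last observation in sample 2. This is the limit of a vanishing atom at that place.

We write $\mathscr E$ for posterior expectation and $p$ for the posterior probability that $\theta\le1/2$. At level $\gamma$ and strength $s$, the IDP test declares $\theta>1/2$ if $p<\gamma$ for all pairs of priors of strength $s$. We study the robustness of this decision.

### 2.1. Three indices of robustness

**Definition 1.** *A canonical prior of strength $s$ has $\alpha_1=s\delta_\infty$, and $\alpha_2$ of mass $s$ supported on $0$ and the points $c^+$, where $c$ ranges over the censoring times of sample 2. It is integral if all its atoms have integer mass.* ■

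Theorems 3 and 4 of [1] state that, among all pairs of Dirichlet process priors of strength $s$, the smallest $\mathscr E\theta$ and the largest $p$ are both found at canonical priors. Let $m(s)$ be this smallest mean.

**Definition 2.** *Fix the data and $\gamma\in(0,1)$.*

1. *The exact index $s_{\max}$ is the infimum of the $s\ge0$ for which some canonical prior of strength $s$ gives $p\ge\gamma$.*
2. *The patient count $k_{\min}$ is the least $k$ such that adding at most $k$ observations to each sample gives $p\ge\gamma$ at zero prior strength. The added observations may be deaths or censorings, at any times.*
3. *The approximate index $s_{\rm app}$ is the infimum of the $s\ge0$ for which the canonical prior attaining $m(s)$ gives $p\ge\gamma$.* ■

If several priors attain $m(s)$, our results hold for every choice among them. We always have $s_{\max}\le s_{\rm app}$, and Lemma 1 below gives $s_{\max}\le k_{\min}$. The latter is the guarantee that makes the exact index useful. Without censoring there is only one canonical prior of each strength, so $s_{\rm app}=s_{\max}$ and $k_{\min}\le s_{\max}+1$.

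### 2.2. Comparison of the indices

Let $k_0$ be the least integer $k\ge0$ with $m(k)\le1/2$.

**Theorem 1.** *For every data set and every $\gamma\in(0,1)$,*
$$0\le k_{\min}-s_{\max}\le C_\gamma\sqrt\nu,\qquad 0\le s_{\rm app}-s_{\max}\le C_\gamma\sqrt\nu,$$
*and $|k_0-s_{\max}|\le C_\gamma\sqrt\nu$, where*
$$C_\gamma=4\sqrt{\log(1/\gamma)}+\frac{4}{\sqrt{1-\gamma}}+13 .$$ ■

No assumption is made on the amount of censoring, and the posterior standard deviation of $\theta$ need not be small. The next two results show that the order $\sqrt\nu$ cannot be reduced, even when $s_{\max}\le1$.

**Theorem 2.** *Let $\gamma\in(0,1)$ and $s_0>0$. There are $c>0$ and $\nu_0$ such that, for all $n,n'\ge\nu_0$, some data set of these sizes has*
$$s_{\max}\le s_0\qquad\text{and}\qquad k_{\min}\ge c\sqrt\nu .$$ ■

**Theorem 3.** *Let $\gamma\in(0,1/4]$. There are $c>0$ and $\nu_0$ such that, for all $n,n'\ge\nu_0$, some data set of these sizes has*
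$$k_{\min}=1\qquad\text{and}\qquad s_{\rm app}\ge c\sqrt\nu .$$ ■

Thus, for fixed $\gamma\le1/4$, the suprema of $k_{\min}-s_{\max}$ and $s_{\rm app}-s_{\max}$ over data sets of sizes $n,n'$ are both $\Theta(\sqrt\nu)$. Multiplying an index by a constant removes neither discrepancy. Moreover, $k_0$, which depends only on posterior means and not on $\gamma$, has a worst-case error of no larger order than $s_{\rm app}$.

## 3. Examples

In both examples the last observation of each sample is a death, so no probability is left unassigned. Ties serve only to simplify notation. Separating them slightly leaves the indices unchanged. The only new canonical positions lie between the separated censorings, and by (1), moving mass from there to just after the last of these censorings lowers $\theta$ stochastically and lowers its mean strictly.

**Example 1.** *Theorems 2 and 3 use the following data, with $n_0+n_1+n_2=n$.*

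| Time | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Sample 1, deaths | $n_0$ | | | $n_1$ | | $n_2$ | |
| Sample 2, deaths | | | $N-2$ | | | | $1$ |
| Sample 2, censorings | | $n'-N$ | | | $1$ | | |

We take $N$ to be a small multiple of $\sqrt\nu$, and $n_0/n$ below $1/2$ by an amount of order $1/N$. Mass placed at $0$ or $2^+$, or in sample 1, then has little effect until it is at least of order $N$.

A mass $a$ at $5^+$ has two opposite effects. It lowers survival at time 6, and it raises survival at time 4 by enlarging the earlier risk set. With $\omega=n_2/(n_1+n_2)$, the part of $\mathscr E\theta$ due to these two times is approximately proportional to
$$\varphi(a)=1+(1-\omega)(1+a)+\frac{\omega}{1+a}. \tag{2}$$
For $\omega=2/3$ we have $\varphi(0)=\varphi(1)=2$ and $\varphi(k)>2$ for $k\ge2$, whereas $\varphi(1/4)=1.95$. A quarter of a patient lowers $\varphi$, and no whole number of patients does.

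For Theorem 2 we choose $\omega$ so that the same phenomenon occurs for $p$. For Theorem 3 we choose it so that the mass which lowers the mean also lowers $p$. The approximation then selects a prior that strengthens the decision it is meant to challenge.

The second example has explicit constants and needs no tuning of proportions.

**Example 2.** *In sample 1, $n$ is even, half of the patients die at time 1 and half at time 4. In sample 2, $n'-r$ patients are censored at time 2 and $r$ die at time 7.*

Let $\xi_r$ denote a gamma variable with shape $r$ and scale one, and let $\Phi_r$ be its distribution function.

**Theorem 4.** *In Example 2, fix an integer $r\ge1$ and $\gamma\in(0,1)$, and put $\tau_r=\Phi_r^{-1}(\gamma)$. If $n'\to\infty$ and $n/n'\to\infty$, then*
$$\frac{s_{\max}}{\sqrt\nu}\to2\sqrt{\tau_r},\qquad \frac{k_{\min}}{\sqrt\nu}\to2\sqrt{\tau_r},\qquad \frac{s_{\rm app}}{\sqrt\nu}\to\sqrt r+\frac{\tau_r}{\sqrt r}.$$
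*For $\gamma\le e^{-5}$ and $r=\lfloor\log(1/\gamma)\rfloor$, the limit of $(s_{\rm app}-s_{\max})/\sqrt\nu$ is at least $\sqrt r/4$.* ■

Hence the factor $\sqrt{\log(1/\gamma)}$ in the bound on $s_{\rm app}-s_{\max}$ is necessary. For $r=1$ and $\gamma=0.05$, the approximation reports about $1.05\sqrt\nu$ patients, while about $0.45\sqrt\nu$ suffice. The proof also shows that, for $r=1$ and $s=\sqrt\nu$, the approximate lower probability of $\theta>1/2$ tends to $1$, while the exact one tends to $e^{-1/4}\approx0.78$.

## 4. Conclusions

Under right censoring, the exact index $s_{\max}$ remains a lower bound on the number of patients needed to overturn a significant result. It can fall short of that number by order $\sqrt\nu$, and by no more. The approximate index is not a lower bound: at levels up to $1/4$ it can exceed the number by the same order.

These are worst-case statements. We have not evaluated the constants in Theorems 2 and 3, and the results do not imply that the values reported for the AIDS data are inaccurate. They show that a general guarantee of smaller order requires restrictions on the data.

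## 5. Supplementary material: proofs

Two classical ideas are used. Weighting a Dirichlet posterior by the probability of an outcome amounts to observing that outcome, as in the Pólya urn scheme [11]. The argument with reciprocals in Lemma 5 is the usual one for the convergence rate of gradient descent [12].

### 5.1. Preliminary results

**Lemma 1.** *Add finitely many observations to the data and choose finitely supported base measures. Suppose that, in each sample, the number of added observations plus the prior mass is at most $s$. Then some canonical prior of strength $s$ for the original data makes $\theta$ stochastically no larger. It can be taken integral if $s$ and all the given atom masses are integers.*

*Proof.* Regard added deaths as unit atoms. In sample 1, move all atoms to $\infty$, replace added censorings by unit atoms at $\infty$, and add mass there until the total is $s$. For finite $u$, this does not decrease $y(u)$ or increase $d(u)$. By (1), $S_1$ can be coupled so that it increases pointwise, which does not increase $\theta$.

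In sample 2, replace each added censoring at a time $c$ by a unit atom at $c^+$, and add mass at $0$ until the total is $s$. By (1), these changes can only lower $S_2$.

Now cut the time axis at the original censoring times, into intervals closed on the right. Within an interval, the factors in (1) are the stick-breaking factors of a Dirichlet vector. This vector has a coordinate for each death or atom in the interval and, except in the last interval, one for survival beyond it. The vectors are independent, and each depends on atoms outside its interval only through the total mass after the interval. Move every atom to the start of its interval, together with its Dirichlet coordinate. This lowers $S_2$ pointwise and gives the posterior of a canonical prior. All steps preserve integrality. ∎

Consequently, $k_{\min}$ is the least strength of an integral canonical prior with $p\ge\gamma$. For integer $k$, let $\tilde m(k)$ be the smallest value of $\mathscr E\theta$ over integral canonical priors of strength $k$.

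Let $x_j(t)$ count the observations of sample $j$ after $t$, and $e_j(c)$ its censorings at $c$. Put $A(t)=\alpha_2(t,\infty]$. Take a canonical prior and a time $t$ at which sample 1 has $d\ge1$ deaths. If $x_2(t)=0$, then $S_2(t)=0$. Taking means in (1) and telescoping gives
$$\mathscr E F_1\{t\}=\frac{d}{n+s}\prod_{c<t}\Big(1+\frac{e_1(c)}{x_1(c)+s}\Big), \tag{3}$$
$$\mathscr E S_2(t)=\frac{x_2(t)+A(t)}{n'+s}\prod_{c<t}\Big(1+\frac{e_2(c)}{x_2(c)+A(c)}\Big)\qquad\text{if }x_2(t)\ge1. \tag{4}$$
By independence, $\mathscr E\theta=\sum_t\mathscr EF_1\{t\}\,\mathscr ES_2(t)$. This is continuous in the atom masses, so $m(s)$ is attained.

**Lemma 2.** *For $s,j\ge0$,*
$$m(s+j)\le m(s)\,\frac{\nu+s}{\nu+s+j}.$$
*The same holds for $\tilde m$ at integer arguments. In particular, both functions are nonincreasing and are at most $1/2$ at $\nu$.*

*Proof.* Add mass $j$ at $\infty$ in sample 1 and at $0$ in sample 2. This multiplies (3) by at most $(n+s)/(n+s+j)$, and (4) by $(n'+s)/(n'+s+j)$. ∎

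### 5.2. Proof of Theorem 1

**Lemma 3.** *For a canonical prior of strength $s$ with $\mathscr E\theta<1$, and an integer $K\ge1$,*
$$1-m(s+K)\ge\frac{\mathscr E(1-\theta)^{K+1}}{\mathscr E(1-\theta)^K}.$$
*If the prior is integral, the same holds with $\tilde m$.*

*Proof.* By (1), $F\{u\}=(1-B_u)\prod_{v<u}B_v$, where $B_u=0$ at the place of any unassigned probability. Suppose $F\{u\}$ is not identically zero. Weighting the posterior by $F\{u\}$ increases $d(u)$ by one and each $y(v)$, $v<u$, by one. The result is the posterior with an extra unit atom at $u$.

Expand the $K$th power of the finite sum $1-\theta=\sum_{u\ge u'}F_1\{u\}F_2\{u'\}$. This shows that the posterior weighted by $(1-\theta)^K$ is a mixture of posteriors with $K$ extra unit atoms in each sample. By Lemma 1, the mean of $\theta$ under each of them is at least $m(s+K)$, or $\tilde m(s+K)$ in the integral case. ∎

For $K=1$ the right side equals $1-\mathscr E\theta+\operatorname{Var}\theta/(1-\mathscr E\theta)$. Let $g$ be either $m$ or $\tilde m$. A prior attaining $g(k)<1$ therefore satisfies
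$$\operatorname{Var}\theta\le g(k)-g(k+1). \tag{5}$$

The next lemma bounds the cost of rounding by the effect of one more unit of strength.

**Lemma 4.** *For every integer $k\ge0$,*
$$\tilde m(k)\le m(k)+2\sqrt{m(k)-m(k+1)} .$$

*Proof.* Take a prior attaining $m(k)$, and put $\Delta=m(k)-m(k+1)$. Let $t_1<t_2<\cdots$ be the death times of sample 1 with $x_2(t_i)\ge1$. Define
$$f_i=\mathscr EF_1\{t_i\},\quad \bar S_i=\mathscr ES_2(t_i),\quad y_i=x_2(t_i)+A(t_i)\ge1,\quad h_i=\sum_{l\ge i}f_l\bar S_l .$$

Replace $A$ by $\lceil A\rceil$, putting the remaining mass at $0$. This gives an integral canonical prior of strength $k$. The product in (4) does not increase, and the numerator in front of it increases by at most one. Hence
$$\tilde m(k)\le m(k)+Q,\qquad Q=\sum_i f_i\bar S_i/y_i .$$

We claim that, for every $i$,
$$\frac{\bar S_ih_i}{y_i+1}\le\Delta. \tag{6}$$
Since $1=\sum_{u<t_i}F_2\{u\}+S_2(t_i)$, we have
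$$m(k)=\sum_{u<t_i}\mathscr EF_2\{u\}\,\mu_u+\bar S_i\,\mu',$$
where $\mu_u$ and $\mu'$ are the means of $\theta$ under the posteriors weighted by $F_2\{u\}$ and by $S_2(t_i)$. As in Lemma 3, $\mu_u\ge m(k+1)$.

Weighting by $S_2(t_i)$ increases $y(u)$ by one for all $u<t_i$, so it does not decrease any $\bar S_l$. Adding a unit atom at $t_i$ to $\alpha_2$ makes the same change and also inserts an independent factor $\mathrm{Beta}(y_i,1)$ at $t_i$. The resulting mean is at most $\mu'-h_i/(y_i+1)$, and by Lemma 1 it is at least $m(k+1)$. Substituting these bounds on $\mu_u$ and $\mu'$ proves (6).

Using $y_l\ge1$, then (6), then $\sum_i f_i\le1$, we obtain
$$Q^2\le2\sum_i\frac{f_i\bar S_i}{y_i}\sum_{l\ge i}\frac{f_l\bar S_l}{y_l}\le2\sum_if_i\frac{\bar S_ih_i}{y_i}\le4\Delta .\qquad∎$$

**Lemma 5.** *Let $g$ be $m$ or $\tilde m$, let $\varepsilon>0$, and let $k\le\nu$ be an integer with $g(k)\le1/2$. There is an integer $k'\le k+2\sqrt{2\nu(1+2/\varepsilon)}+1$ with $g(k')<1/2$ and*
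$$g(k')-g(k'+1)\le\varepsilon\big(\tfrac12-g(k')\big)^2 .$$

*Proof.* Put $z_j=\frac12-g(k+j)$. For $j\ge1$, Lemma 2 gives $z_j>0$ and $2\le1/z_j\le2+4\nu/j$. Let $J=\lceil\sqrt{2\nu(1+2/\varepsilon)}\rceil$, and suppose that $z_{j+1}>z_j+\varepsilon z_j^2$ for all $J\le j<2J$. Then
$$\frac1{z_{j+1}}<\frac1{z_j}-\frac{\varepsilon}{1+\varepsilon z_j}\le\frac1{z_j}-\frac{2}{1+2/\varepsilon}.$$
Summing gives $1/z_{2J}<2+4\nu/J-2J/(1+2/\varepsilon)\le2$, a contradiction. So $k'=k+j$ works for some $j\le2J-1$. ∎

*Proof of Theorem 1.* Put $\ell=\log(1/\gamma)$. We first show that
$$k_0\le s_{\max}+4\sqrt{\nu\ell}+2. \tag{7}$$
Take a canonical prior of strength $s$ with $p\ge\gamma$. It suffices to prove (7) with $s$ in place of $s_{\max}$. Since $k_0\le\nu$, we may assume $s\le\nu$ and $\ell\le\nu$. Lemma 3 and Jensen's inequality give
$$1-m(s+K)\ge\big(\mathscr E(1-\theta)^K\big)^{1/K}\ge\tfrac12\gamma^{1/K}\ge\tfrac12(1-\ell/K).$$
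By Lemma 2, $m(s+K+j)\le1/2$ for $j=(\nu+s+K)\ell/K$. For $K=\lceil\sqrt{2\nu\ell}\rceil$,
$$K+j\le2\sqrt{2\nu\ell}+\ell+1\le4\sqrt{\nu\ell}+1.$$
Rounding up proves (7).

Next apply Lemma 5 to $g=m$ and $k=k_0$, with $\varepsilon=(1-\gamma)/\gamma$. By (5) and Cantelli's inequality, every prior attaining $m(k')$ has $p\ge1/(1+\varepsilon)=\gamma$. Since $1+2/\varepsilon\le2/(1-\gamma)$,
$$s_{\max}\le s_{\rm app}\le k_0+4\sqrt{\nu/(1-\gamma)}+1. \tag{8}$$

Apply Lemma 5 again to $m$ and $k_0$, now with $\varepsilon=1/4$. Lemma 4 gives $\tilde m(k')\le1/2$. Hence the least integer $\tilde k$ with $\tilde m(\tilde k)\le1/2$ satisfies $\tilde k\le k_0+6\sqrt{2\nu}+1$. Also $\tilde k\le\nu$ by Lemma 2. The argument for (8), applied to $\tilde m$ and $\tilde k$, now gives
$$k_{\min}\le k_0+6\sqrt{2\nu}+4\sqrt{\nu/(1-\gamma)}+2. \tag{9}$$
The theorem follows from (7)–(9), since $6\sqrt2+4<13$. ∎

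### 5.3. The posterior in Example 1

Let a canonical prior of strength $s$ have masses $a_0,a_1,a$ at $0,2^+,5^+$. By (1),
$$\theta=VW_0\big[P_0+(1-P_0)\,W(1-\Omega U_a)\big], \tag{10}$$
with independent variables
$$V\sim\mathrm{Beta}(n,s),\qquad P_0\sim\mathrm{Beta}(n_0,n-n_0),\qquad \Omega\sim\mathrm{Beta}(n_2,n_1),$$
$$W_0\sim\mathrm{Beta}(n'+a_1+a,\,a_0),\qquad W\sim\mathrm{Beta}(2+a,\,N-2+a_1),\qquad U_a\sim\mathrm{Beta}(a,1).$$

For $\tau>0$ and $\omega\in(0,1)$, call a sequence of these data sets *$(\tau,\omega)$-regular* if
$$N\to\infty,\qquad N^2/\nu\to0,\qquad N(1-2n_0/n)\to\tau,\qquad n_2/(n_1+n_2)\to\omega .$$
With $\xi_{2+a}$ independent of $U_a$, define
$$G_a(\tau,\omega)=\Pr\{\xi_{2+a}(1-\omega U_a)\le\tau\}.$$
This function is jointly continuous and increasing in $\tau$, and $G_0(\tau,\omega)=\Phi_2(\tau)$.

**Lemma 6.** *Along a $(\tau,\omega)$-regular sequence, take canonical priors with $s\le N$. If $a\to a'<\infty$ and $a_1/N\to b$, then $p\to G_{a'}((1+b)\tau,\omega)$. If $a\to\infty$, then $p\to0$.*

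*Proof.* We have $N\,\mathscr E(1-VW_0)\le2N^2/\nu\to0$. Since $\operatorname{Var}P_0\le1/n$, also $N(2P_0-1)\to-\tau$ in probability. Likewise $\Omega\to\omega$ in probability.

In the first case, $NW$ converges in law to $\xi_{2+a'}/(1+b)$. So $N(2\theta-1)$ converges in law to the continuously distributed variable
$$\xi_{2+a'}(1-\omega U_{a'})/(1+b)-\tau.$$
In the second case, $NW\to\infty$ in probability and $1-\Omega U_a\ge1-\Omega$. Hence $N(2\theta-1)\to\infty$ in probability. ∎

For fixed $\tau$ and $x>\tau$, put $v=1-\tau/x$ and
$$\eta(x)=1-v+\log\max(v,\omega),\qquad D(\omega)=\int_\tau^\infty xe^{-x}\eta(x)\,dx .$$

**Lemma 7.** *Fix $\tau>0$.*

1. *$(G_a-G_0)/a\to D(\omega)$ as $a\downarrow0$.*
2. *If $D(\omega)\le0$, then $G_a<G_0$ for all $a>0$.*
3. *$D$ is strictly increasing and has a zero $\omega_0\in(0,1)$. If $\tau\le1$, then $\omega_0>1/2$.*

*Proof.* Let $R_a\sim\mathrm{Beta}(a,2)$ be independent of $\xi_{2+a}$. Then $\xi_{2+a}(1-R_a)$ has the law of $\xi_2$. For $v\in(0,1)$,
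$$\begin{aligned}\Pr(\omega U_a\ge v)-\Pr(R_a\ge v)&=v^a\big[1+a(1-v)-\max(v,\omega)^{-a}\big]\\&\le a\,v^a\big[1-v+\log\max(v,\omega)\big].\end{aligned} \tag{11}$$
Conditioning on $\xi_{2+a}=x$ gives
$$G_a-G_0=\frac1{\Gamma(2+a)}\int_\tau^\infty xe^{-x}(x-\tau)^a\big[1+a(1-v)-\max(v,\omega)^{-a}\big]dx .$$
Part 1 follows by dominated convergence.

The function $\eta$ is strictly decreasing while $v\le\omega$, and negative when $v\ge\omega$. So there is $x_0\ge\tau$ with $\eta>0$ on $(\tau,x_0)$ and $\eta<0$ on $(x_0,\infty)$. By (11),
$$\frac{\Gamma(2+a)}a(G_a-G_0)\le\int_\tau^\infty xe^{-x}(x-\tau)^a\eta(x)\,dx<(x_0-\tau)^aD(\omega).$$
This proves part 2.

The function $D$ is continuous and strictly increasing on $(0,1]$. It is negative at $1/e$ and positive at $1$, so $\omega_0$ exists.

Finally, let $\tau\le1$ and $\omega=1/2$. On $(\tau,2\tau)$ we have $x\eta(x)=\tau-x\log2\le(3\tau/2-x)\log2$. This interval therefore contributes to $D$ at most
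$$\log2\int_\tau^{2\tau}\big(\tfrac{3\tau}2-x\big)\big(e^{-x}-e^{-3\tau/2}\big)dx\le\frac{\log2}{12}\tau^3e^{-\tau}\le\frac{e\log2}{12}\tau^2e^{-2\tau}.$$
For $x>2\tau$ we have $x\eta(x)\le-\tau^2/(2x)$. By Jensen's inequality, this range contributes at most
$$-\frac{\tau^2e^{-2\tau}}{2(2\tau+1)}\le-\frac{\tau^2e^{-2\tau}}6 .$$
Since $e\log2<2$, we get $D(1/2)<0$. ∎

### 5.4. Proof of Theorem 2

Let $\tau_2=\Phi_2^{-1}(\gamma)$, and let $\omega_0$ be the corresponding zero of $D$. By Lemma 7, $G_k(\tau_2,\omega_0)<\gamma$ for every integer $k\ge1$. Also
$$G_k(\tau_2,\omega)\le\Phi_{2+k}\big(\tau_2/(1-\omega)\big),$$
which tends to zero as $k\to\infty$, uniformly for $\omega$ near $\omega_0$. We can therefore fix $\omega\in(\omega_0,1)$ with $G_k(\tau_2,\omega)<\gamma$ for all integers $k\ge1$.

Since $D(\omega)>0$, there is $a_*\in(0,s_0]$ with $G_{a_*}(\tau_2,\omega)>\gamma$. Choose $\tau<\tau_2$ close to $\tau_2$, and then $b\in(0,1]$ with $(1+b)\tau<\tau_2$, so that
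$$G_{a_*}(\tau,\omega)>\gamma,\qquad G_k((1+b)\tau,\omega)<\gamma\quad(k=0,1,2,\dots). \tag{12}$$

Consider any $(\tau,\omega)$-regular sequence. By Lemma 6, the prior with $s=a=a_*$ eventually gives $p>\gamma$, so $s_{\max}\le s_0$.

We also have $k_{\min}>bN$ eventually. Otherwise, along a subsequence there are integral canonical priors with $s\le bN$ and $p\ge\gamma$. Pass to a further subsequence on which $a_1/N$ converges and the integer $a$ is constant or tends to infinity. Lemma 6 and (12) give $\lim p<\gamma$, a contradiction.

It remains to choose $N$. To a triple $(N,n,n')$ associate the data set with
$$n_0=\lfloor n(1-\tau/N)/2\rfloor,\qquad n_2=\lfloor\omega(n-n_0)\rfloor. \tag{13}$$
There is an $L$ such that both conclusions hold whenever $N\ge L$ and $\nu\ge LN^2$. Indeed, a failing triple for each integer $L$ would form a regular sequence. Taking $N=\lfloor\sqrt{\nu/L}\rfloor$ proves the theorem. ∎

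### 5.5. Proof of Theorem 3

Put $\tau=\Phi_2^{-1}(\gamma)$. Since $\gamma\le1/4<\Phi_2(1)$, we have $\tau<1$. Fix $\omega\in(1/2,\omega_0)$. By Lemma 7, $D(\omega)<0$ and $G_a(\tau,\omega)<\gamma$ for all $a>0$.

*Choice of the data.* Consider any sequence of triples $(M,n,n')$ with $M\to\infty$ and $M^2/\nu\to0$. Define sample 1 by (13), with $M$ in place of $N$. Let $q(N)$ be the value of $p$ at zero strength when sample 2 has parameter $N$.

By (10), $q$ is nondecreasing. By Lemma 6, $q(\lfloor\lambda M\rfloor)\to\Phi_2(\lambda\tau)$ for every $\lambda>0$. So we can eventually choose $N$ with
$$q(N)<\gamma\le q(N+1),$$
and then $N/M\to1$. These data sets form a $(\tau,\omega)$-regular sequence. Adding one death at $2^+$ to sample 2 changes $p$ from $q(N)$ to $q(N+1)$. Hence $k_{\min}=1$.

*The priors that minimize the mean.* Put $u=a_1+a$. By (10),
$$\mathscr E\theta=\frac{n}{n+s}\cdot\frac{n'+u}{n'+s}\left[\frac{n_0}n+\Big(1-\frac{n_0}n\Big)\frac{\varphi(a)}{N+u}\right],$$
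where $\varphi$ is (2) with the ratio $n_2/(n_1+n_2)$ in place of $\omega$. The function $\varphi$ is strictly convex, and its minimizer $\bar a_N$ tends to
$$\bar a=\sqrt{\omega/(1-\omega)}-1>0.$$

For given $s$ and $u$, the unique best choice is $a=\min(u,\bar a_N)$. With this choice, the derivative of $\log\mathscr E\theta$ in $u$ on $[0,\bar a/2]$ is eventually at most $1/n'-\kappa/N<0$, for a constant $\kappa>0$. So eventually, for all $s$, every minimizer satisfies
$$\min(s,\bar a/2)\le a\le\bar a_N. \tag{14}$$

By compactness, choose $b\in(0,1]$ such that $G_a((1+b)\tau,\omega)<\gamma$ for all $a\in[\bar a/2,\bar a]$. We claim that eventually every minimizer of strength $s\le bN$ has $p<\gamma$. Suppose not. Then along a subsequence there are minimizers with $0<s\le bN$ and $p\ge\gamma$, such that $a$ and $a_1/N$ converge and $s$ converges in $[0,\infty]$.

*Case $s\to\infty$.* By (14), Lemma 6 and the choice of $b$, we have $\lim p<\gamma$.

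*Case $s\to s'\in(0,\infty)$.* Here $a_1/N\to0$, and $a$ has a positive limit $a'$ by (14). So $\lim p=G_{a'}(\tau,\omega)<\gamma$.

*Case $s\to0$.* By (14), eventually $a=s$ and $a_0=a_1=0$. Put
$$T=\frac{1/(2V)-P_0}{1-P_0},\qquad T^\circ=\frac{1/2-P_0}{1-P_0}.$$
Then $p=\Pr\{W(1-\Omega U_s)\le T\}$, and $NT\to\tau$ in probability. Define $p'=\Pr\{W(1-R_s)\le T\}$, with an independent $R_s\sim\mathrm{Beta}(s,2)$. Apply (11) conditionally on $(W,T,\Omega)$, with $v=1-T/W$:
$$\frac{p-p'}s\le\mathscr E\Big[\mathbf 1_{\{0<T<W\}}\,v^s\big(1-v+\log\max(v,\Omega)\big)\Big].$$
The variable inside the expectation is at most $1$ and converges in law to $\mathbf 1_{\{\xi_2>\tau\}}\eta(\xi_2)$. Fatou's lemma gives
$$\limsup\,(p-p')/s\le D(\omega)<0 . \tag{15}$$

The variable $W(1-R_s)$ has law $\mathrm{Beta}(2,N-2+s)$. This is also the law of $W^\circ V'$, for independent $W^\circ\sim\mathrm{Beta}(2,N-2)$ and $V'\sim\mathrm{Beta}(N,s)$. Moreover, $q(N)=\Pr(W^\circ\le T^\circ)$. The density of $W^\circ$ is at most $N$, and that of $\log W^\circ$ is at most $2$. Therefore
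$$p'-q(N)\le2\,\mathscr E(-\log V')+N\,\mathscr E(T-T^\circ)\le\frac{2s}{N-1}+\frac{Ns}{2(n-n_0-1)}=o(s).$$
Together with (15), this gives $p<q(N)<\gamma$ eventually.

Each case contradicts $p\ge\gamma$. Hence, along every such sequence of triples, eventually $k_{\min}=1$ and $s_{\rm app}\ge bN\ge bM/2$. The last paragraph of Section 5.4, applied to $(M,n,n')$, completes the proof. ∎

### 5.6. Proof of Theorem 4

Eventually $\nu=n'$. A canonical prior has masses $s-a$ at $0$ and $a$ at $2^+$. By (1),
$$\theta=VW_0\,[P_0+(1-P_0)B],$$
with independent $V\sim\mathrm{Beta}(n,s)$, $W_0\sim\mathrm{Beta}(\nu+a,s-a)$, $P_0\sim\mathrm{Beta}(n/2,n/2)$ and $B\sim\mathrm{Beta}(r,a)$.

Suppose $s/\sqrt\nu\to\sigma<\infty$ and $a/\sqrt\nu\to\beta$. Since $n/\nu\to\infty$, both $\sqrt\nu(1-V)$ and $\sqrt\nu(2P_0-1)$ tend to zero in probability. Also $\sqrt\nu(1-W_0)\to\sigma-\beta$ in probability, and $\sqrt\nu B$ converges in law to $\xi_r/\beta$, read as $+\infty$ if $\beta=0$. Thus $\sqrt\nu(2\theta-1)$ converges in law to $\xi_r/\beta-(\sigma-\beta)$, and
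$$p\to\Phi_r\big(\beta(\sigma-\beta)\big). \tag{16}$$

For given $\sigma$, the largest limit in (16) is $\Phi_r(\sigma^2/4)$, attained at $\beta=\sigma/2$. It is also attained along integral priors. Every sequence of priors with $s=O(\sqrt\nu)$ has a subsequence to which (16) applies. It follows that $s_{\max}/\sqrt\nu$ and $k_{\min}/\sqrt\nu$ both tend to $2\sqrt{\tau_r}$.

For given $s$, the mean of $\theta$ is proportional to
$$(\nu+a)\Big(1+\frac r{r+a}\Big)=\nu+a+r+\frac{r(\nu-r)}{r+a}.$$
For large $\nu$, its unique minimizer is $a=\min\big(s,\sqrt{r(\nu-r)}-r\big)$, so $\beta=\min(\sigma,\sqrt r)$. The limit in (16) is then $\Phi_r\big(\sqrt r\,(\sigma-\sqrt r)_+\big)$, which crosses $\gamma$ at $\sigma=\sqrt r+\tau_r/\sqrt r$. The same subsequence argument gives the limit of $s_{\rm app}/\sqrt\nu$.

Finally, let $r=\lfloor\log(1/\gamma)\rfloor\ge5$. Since $r!\le e\sqrt r\,(r/e)^r$,
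$$\Phi_r(r/4)\ge e^{-r/4}\frac{(r/4)^r}{r!}\ge e^{-r}\,\frac{(e^{7/4}/4)^r}{e\sqrt r}\ge e^{-r}\ge\gamma .$$
Hence $\tau_r\le r/4$, and the difference of the limits is $(\sqrt r-\sqrt{\tau_r})^2/\sqrt r\ge\sqrt r/4$. ∎
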